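# On the Best Convergence Rate of Cost-Decreasing Distributed MPC with Locally Repairable Coupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies distributed model predictive control (DMPC) schemes which communicate only between neighbors and are *anytime*: from every feasible warm start, all iterates are feasible and the cost never increases. The network has bounded degree, the cost is a nonnegative convex quadratic with bounded condition number, and the coupled constraints are convex and locally repairable. The achievable progress is determined by the value $h(r)$ of a linear program which covers the network by weighted clusters of diameter $r$. A Jacobi iteration with the optimal weights halves the optimality gap in $r+3$ communication rounds whenever the relative gap exceeds $Ch(r)^2$. Conversely, every network carries a problem with relative gap at least $ch(2p)^2$ on which no anytime scheme changes any input in $p$ rounds. The constants do not depend on the number $N_s$ of subsystems. Size-independent convergence is therefore possible exactly on network families with Property A. Relative accuracy $\varepsilon$ takes $\mathcal O(\varepsilon^{-1/2})$ rounds on lattices and planar networks, but order $\varepsilon^{-1/2}\log N_s$ on certain large networks. If the cost may increase, $\mathcal O(\varepsilon^{-1/2})$ rounds suffice on every network.**

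## I. INTRODUCTION

In distributed MPC, the optimization often has to stop before it has converged. The cooperative schemes of [2], [3] are designed for this situation. From any feasible warm start, their iterates remain feasible and the cost never increases. We call such schemes *anytime*. Feasibility and cost decrease are the basis of the stability theory of suboptimal MPC [4].

Groß and Stursberg [1] gave a linear rate bound for the cooperative Jacobi iteration with decoupled constraints and optimized its weights. They noted that accelerated dual decomposition [5] handles coupled constraints at rate $\mathcal O(1/p^2)$, but may increase the primal cost. They also found that the Jacobi iteration slows down as subsystems are added, and pointed to the choice of partition as an open problem. This raises a question about all schemes: how fast can an anytime scheme be in a large network with coupled constraints, and is the guarantee of cost decrease itself an obstacle?

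Overlapping Jacobi iterations for coupled constraints appear in [3], [6], and the effect of the partition on a cluster Jacobi method is analyzed in [7]. Feasibility at early termination can be ensured by constraint tightening [8] or by violation-free methods [9], [10]. Complexity bounds for decentralized first-order methods with affine constraints are expressed through condition numbers of the constraints and the network [11]. The exponential locality results of [12] assume uniform linear independence of the active constraints. To our knowledge, the best rate of anytime schemes has not been determined.

This paper determines it for each bounded-degree network, for well-conditioned quadratic costs and locally repairable convex constraints (Assumptions 1 and 2). No linear independence is assumed.

- One linear program selects both the clusters and the weights of a Jacobi iteration. The gap down to which this iteration makes progress is optimal among all anytime schemes, up to constant factors in the gap and in the number of rounds (Theorems 1 and 2).
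- This determines the number of rounds needed for accuracy $\varepsilon$, up to a constant rescaling of $\varepsilon$ and a factor of order $\log\log(1/\varepsilon)$ (Theorem 3). For the examples in Section V, the bounds match up to constants.
- If only feasibility is required, $\mathcal O(1/p^2)$ is attainable on every network (Theorem 4). The dependence on the network is thus caused by the requirement of cost decrease.

The repair assumption cannot be replaced by Slater's condition (Proposition 3).

Several ideas come from other fields. Averaging over shifted partitions is classical [13], and related guarantees for local updates are known in discrete optimization [14], [15]. The linear program is a quantitative form of Yu's Property A [16], whose relation to weighted isoperimetry is known [17], [18]. The multipliers in the lower bound adapt the flows which Block and Weinberger used to characterize non-amenability [19]. The communication model is that of [20].

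## II. PROBLEM FORMULATION

Consider a linear system $x_{k+1}=Ax_k+Bu_k$ composed of subsystems $\mathcal N=\{1,\dots,N_s\}$, $N_s\ge2$. The subsystems are the nodes of a connected graph $G$ with degrees at most $d$. Any two subsystems which appear in a common cost term or constraint are neighbors.

For $S\subseteq\mathcal N$, let $S^+$ consist of $S$ and its neighbors. Put $\mathcal N_i:=\{i\}^+$ and $b:=d+1$. The index $a$ ranges over the cliques of $G$, including single nodes.

Fix a time step and eliminate the predicted states. Let $u^i$ be the planned input sequence of subsystem $i$, and let $u^S$ collect the plans of a set $S$. The MPC problem is

$$V^*:=\min_u\ V(u)=\sum_aV^a(u^a)\quad\text{s.t. }u^i\in\mathbf U^i\ \ \forall i,\quad u^a\in\mathbf C^a\ \ \forall a. \tag{1}$$

The sets are closed and convex, and the $V^a$ are nonnegative convex quadratics. All of them may depend on the measured state. Write $V(u)=u^THu+2f^Tu+V(0)$ and $\mathbf U:=\prod_i\mathbf U^i$.

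**Assumption 1** $I\preceq H\preceq\kappa I$.

**Assumption 2** (local repair) There is a map $\rho$ from $\mathbf U$ to the feasible set of (1) such that $\rho^i(z)$ depends only on $z^{\mathcal N_i}$, and

$$\|\rho^i(z)-z^i\|\le\Gamma\max_{a\subseteq\mathcal N_i}\operatorname{dist}(z^a,\mathbf C^a). \tag{2}$$

Assumption 2 holds, for example, in the following two cases.

**Case 1** The constraints are decoupled, as in [1]. Then $\rho$ is the identity and $\Gamma=0$.

**Case 2** Subsystems share resources. Each $\mathbf C^a$ is given by finitely many inequalities $\sum_{j\in a}q_j(u^j)\le1$, with $q_j$ nonnegative, convex and $\ell$-Lipschitz. Each subsystem has a fallback plan $\bar u^j\in\mathbf U^j$ at which all its $q_j$ vanish, and $\mathbf U^j$ lies within distance $R$ of $\bar u^j$.

In this case, let $\nu_i$ be the maximum of $1$ and all left-hand sides at $z$ which involve $i$. Set $\rho^i(z):=\bar u^i+(z^i-\bar u^i)/\nu_i$. Convexity gives $q_j(\rho^j(z))\le q_j(z^j)/\nu_j$, so $\rho(z)$ is feasible. Since $\|\rho^i(z)-z^i\|\le R(\nu_i-1)$, (2) holds with $\Gamma=R\ell\sqrt b$.

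Let $u^*$ solve (1), and put $V_d(u):=V(u)-V^*$ and $g(u):=Hu+f$. Optimality of $u^*$ and nonnegativity of $V$ give, respectively,

$$\|u-u^*\|^2\le\|u-u^*\|_H^2\le V_d(u)\ \text{ for feasible }u,\qquad\|g(u)\|^2\le\kappa V(u)\ \text{ for all }u. \tag{3}$$

### A. Anytime Schemes

Subsystem $i$ initially knows $\mathbf U^i$, $\rho^i$, the $V^a$ and $\mathbf C^a$ with $i\in a$, and its part of a feasible warm start $u_0$. The graph and the constants are known to all. In each round, neighbors exchange arbitrary messages. Local computation and randomization are unrestricted. Thus the plan $u^i_p$ held after $p$ rounds may be any function of the random numbers and the data within distance $p$ of $i$.

Fix $\kappa\ge1$ and $\Gamma\ge\sqrt2$. Let $\mathcal P(G)$ contain all problems on $G$ which satisfy Assumptions 1 and 2, with all their feasible warm starts. A scheme is *anytime* if, on all of $\mathcal P(G)$, every $u_p$ is feasible and $V(u_{p+1})\le V(u_p)$.

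Let $p^*(G,\varepsilon)$ be the least $p$ for which some anytime scheme guarantees

$$V_d(u_p)\le\varepsilon V(u_0) \tag{4}$$

on $\mathcal P(G)$, in expectation if it is randomized. Unless stated otherwise, constants in $\mathcal O(\cdot)$ depend only on $d,\kappa,\Gamma$.

### B. Distributed MPC Scheme

A *cluster* is a nonempty set $S\subseteq\mathcal N$. Its diameter is measured in $G$. Its boundary $\partial S$ consists of all $i$ for which $\mathcal N_i$ meets both $S$ and its complement.

Weights $w_S\ge0$ are *$r$-admissible* if they vanish on clusters of diameter greater than $r$ and $\sum_{S\ni i}w_S=1$ for every $i$. Define

$$h_w:=\max_i\sum_{S:\,i\in\partial S}w_S\ \le\ b. \tag{5}$$

Given a feasible plan $u$, the following problem is solved for each cluster of positive weight:

$$\delta_S:=\arg\min_\delta V(u+\delta)\quad\text{s.t. }u+\delta\text{ feasible},\quad\delta^j=0\ \ \forall j\notin S^+. \tag{6}$$

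The results are combined as

$$\hat u:=u+\alpha\sum_Sw_S\delta_S,\qquad\alpha:=\frac1{1+bh_w}. \tag{7}$$

In [1], the weights sum to one over the whole network. Here they sum to one at each subsystem.

**Algorithm 1:** One iteration with $r$-admissible weights

1: Each subsystem $i$ collects the data and plans within distance $r+3$.
2: It solves (6) for all $S$ with $w_S>0$ and $i\in S^+$.
3: It replaces $u^i$ by $\hat u^i$ from (7).

An iteration takes $r+3$ rounds, during which the old plan is kept. The algorithm does not use $\kappa$, $\Gamma$ or $\rho$.

## III. CONVERGENCE RATE

**Proposition 1** *The plan $\hat u$ is feasible, and*

$$V(\hat u)-V(u)\le\alpha\sum_Sw_S\big(V(u+\delta_S)-V(u)\big)\le0. \tag{8}$$

*Proof:* Fix a clique $a$ and $i\in a$. If $j\in a\cap S^+$ and $i\notin S$, then $j\in\partial S$. Hence the clusters for which $S^+$ meets $a$ have total weight at most $1+|a|h_w\le1/\alpha$. For all other clusters, $\delta_S^a=0$.

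Thus $\hat u^a$ is a convex combination of $u^a$ and the points $(u+\delta_S)^a$ with $S^+\cap a\ne\emptyset$, where the latter have coefficients $\alpha w_S$. This proves feasibility. Applying convexity of $V^a$ and summing over $a$ gives the first inequality in (8). The second holds because $\delta=0$ is feasible in (6). ∎

**Theorem 1** *Let Assumptions 1 and 2 hold, with any $\Gamma\ge0$. Put*

$$K_1:=b\kappa(1+\Gamma)^2,\quad K:=b+(1+b^2)K_1,\quad L:=2\Gamma\sqrt{b\kappa},\quad M:=K+L.$$

*Then, for every feasible $u$,*

$$V_d(\hat u)\le\frac{Kh_wV_d(u)+Lh_w\sqrt{V(u)V_d(u)}}{1+Kh_w}\le Mh_w\sqrt{V(u)V_d(u)}. \tag{9}$$

*In particular, $V_d(\hat u)\le V_d(u)/2$ whenever $V_d(u)\ge4M^2h_w^2V(u)$.*

*Proof:* Let $\Delta:=u^*-u$ and $D_i:=\|\Delta^{\mathcal N_i}\|$, so that $\sum_iD_i^2\le b\|\Delta\|^2$. Let $\Delta_S$ equal $\Delta$ on $S$ and zero elsewhere. Then $z_S:=u+\Delta_S\in\mathbf U$. Put $e_S:=\rho(z_S)-z_S$.

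If $i\notin\partial S$, then $z_S$ agrees on $\mathcal N_i$ with one of the feasible plans $u$ and $u^*$, and (2) gives $e^i_S=0$. If $i\in\partial S$, comparison with $u$ gives $\|e_S^i\|\le\Gamma D_i$. Therefore $\zeta_S:=\Delta_S+e_S$ vanishes outside $S^+$, and $t\zeta_S$ is feasible in (6) for all $t\in[0,1]$.

We bound the linear and quadratic parts of the cost along these directions. Admissibility gives $\sum_Sw_S\Delta_S=\Delta$. By (5), the $i$-th block of $\sum_Sw_Se_S$ has norm at most $h_w\Gamma D_i$. With (3), it follows that

$$\sum_Sw_S\,2g(u)^T\zeta_S\le2g(u)^T\Delta+Lh_w\sqrt{V(u)V_d(u)}. \tag{10}$$

For the quadratic part, expand

$$\|\zeta_S\|_H^2=\Delta_S^TH\Delta-\Delta_S^TH(\Delta-\Delta_S)+2e_S^TH\Delta_S+\|e_S\|_H^2 .$$

Sparsity of $H$ gives $\|(Hv)^i\|\le\kappa\|v^{\mathcal N_i}\|$ for every $v$. Hence only blocks $i\in\partial S$ contribute to the last three terms, and their sum is at most $\kappa(1+2\Gamma+\Gamma^2)\sum_{i\in\partial S}D_i^2$. Consequently,

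$$\sum_Sw_S\|\zeta_S\|_H^2\le(1+K_1h_w)\|\Delta\|_H^2. \tag{11}$$

Choose $t:=1/(1+K_1h_w)$, and use $V(u+\delta_S)\le V(u+t\zeta_S)$ in (8). Since $2g(u)^T\Delta+\|\Delta\|_H^2=-V_d(u)$, (10) and (11) yield

$$V_d(\hat u)\le V_d(u)-\alpha t\Big(V_d(u)-Lh_w\sqrt{V(u)V_d(u)}\Big).$$

Because $h_w\le b$, we have $\alpha t\ge1/(1+Kh_w)$. This proves the first inequality in (9) if the bracket is nonnegative. Otherwise it follows from $V_d(\hat u)\le V_d(u)$. The second inequality follows from $V_d(u)\le V(u)$. ∎

In Case 1, $L=0$ and (9) is a linear rate independent of $N_s$. With coupled constraints, (9) guarantees progress as long as the relative gap $V_d/V$ exceeds $L^2h_w^2$. The next section shows that a threshold of this form is unavoidable.

## IV. OPTIMIZED WEIGHTS

### A. Time-Invariant Weights

The best threshold in Theorem 1 is obtained from the linear program

$$h(r):=\min\{h_w:\ w\text{ is }r\text{-admissible}\}. \tag{12}$$

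It depends only on $G$ and is solved offline. The function $h$ is non-increasing, and $h(r)=0$ for $r\ge\operatorname{diam}G$. By duality, a positive value forces all clusters of small diameter to expand with respect to some measure (cf. [17], [18]).

**Proposition 2** *Let $\eta:=h(r)/(2d)$. There is a probability vector $\pi$ on $\mathcal N$ such that*

$$\pi(S^+)\ge(1+\eta)\,\pi(S)\quad\text{for all }S\text{ of diameter at most }r. \tag{13}$$

*Proof:* Suppose not. Apply the minimax theorem to the payoff $\pi(S^+\setminus S)-\eta\pi(S)$. It gives $\omega_S\ge0$, supported on clusters of diameter at most $r$, such that for every $i$

$$\sum_{S:\,i\in S^+\setminus S}\omega_S<\eta m_i,\qquad m_i:=\sum_{S\ni i}\omega_S.$$

In particular, $m_i>0$. Let $\phi_S(i):=\omega_S/m_i$ for $i\in S$, and zero otherwise. Then $\sum_S\phi_S(i)=1$.

Let $i,j$ be neighbors with $m_i\le m_j$. The clusters containing $j$ but not $i$ have total $\omega$-weight less than $\eta m_i\le\eta m_j$. Thus $\sum_S\min\{\phi_S(i),\phi_S(j)\}>1-\eta$, which gives

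$$\sum_S|\phi_S(i)-\phi_S(j)|<2\eta. \tag{14}$$

For a cluster $T$, let $w_T$ be the sum over $S$ of the length of $\{t>0:\{i:\phi_S(i)>t\}=T\}$. Each such level set lies in $S$, and $\sum_{T\ni i}w_T=\sum_S\phi_S(i)=1$. So $w$ is $r$-admissible.

The total weight of the clusters containing exactly one of $i,j$ equals the left side of (14). If $i\in\partial T$, then $T$ separates $i$ from one of its at most $d$ neighbors. Hence $h_w<2d\eta=h(r)$, a contradiction. ∎

### B. Online Weights and Arbitrary Schemes

The next result covers online choices of weights and clusters, the exchange of dual variables, and any other use of the available rounds.

**Theorem 2** *For every $G$ and $p\ge0$, there is a problem in $\mathcal P(G)$ with $H=I$, polytopic constraints, $V(u_0)>0$ and*

$$V_d(u_0)\ge\frac{h(2p)^2}{144\,d^2}\,V(u_0), \tag{15}$$

*on which every anytime scheme returns $u_p=u_0$ with probability one. This holds even if the model, the constraints and the warm start are known to all subsystems, and only the measured states are local.*

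*Proof:* Take $\eta$ and $\pi$ from Proposition 2 with $r=2p$. By (5), $\eta\le1$. Put $s_i:=\sqrt{\pi_i}$.

*The problem.* Each subsystem has two inputs, and the cost is

$$V_y(u):=\sum_i\big(\|u^i-y^i\|^2+\|y^i\|^2\big), \tag{16}$$

where $y^i$ is determined by the state of subsystem $i$ (see Appendix A). A subsystem with $\pi_i=0$ gets $\mathbf U^i=[-1,1]^2$, no coupled constraints, and $y^i=u_0^i=0$. The indices $i,j$ below range over the remaining subsystems. Their constraints are

$$|u^i_1|,\,|u^i_2|\le2s_i,\qquad\frac{u^i_1}{s_i}+\frac{u^j_2}{s_j}\le2\quad\forall j\in\mathcal N_i. \tag{17}$$

The bounds and the inequality with $j=i$ define $\mathbf U^i$.

To verify Assumption 2, project $z\in\mathbf U$ separately onto each violated half-space in (17). Each projection lowers two entries, each by at most the distance to that half-space. Both new entries are nonnegative, because the two normalized entries sum to $2$ and neither exceeds $2$. Give each entry the smallest of its original and projected values. The result is feasible and satisfies (2) with constant $\sqrt2$.

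Choose

$$u_0^i:=s_i(1,1),\qquad y^i:=s_i(2+\eta,\,2).$$

Then $V_y(u_0)=(1+\eta)^2+1+(2+\eta)^2+4\le18$. The plan with blocks $s_i(1+\eta/2,\,1-\eta/2)$ is feasible and costs $\eta^2/2$ less. Thus $V_d(u_0)\ge\eta^2V_y(u_0)/36$, which is (15).

*Multipliers.* All the sum constraints in (17) are active at $u_0$. By the KKT conditions, $u_0$ minimizes $V_{\tilde y}$ if there are $F_{ij}\ge0$, $j\in\mathcal N_i$, with

$$s_i(\tilde y^i_1-s_i)=\sum_jF_{ij},\qquad s_j(\tilde y^j_2-s_j)=\sum_iF_{ij}. \tag{18}$$

For $\tilde y=y$, this asks for a transport of supplies $(1+\eta)\pi_i$ to demands $\pi_j$. For $\eta>0$ the totals differ, so no such transport exists. We show that no single subsystem can detect this.

Fix any $l\in\mathcal N$, and let $S$ be the ball of radius $p$ around $l$. Form a flow network with two copies $i,i'$ of each subsystem and the following arcs:

- from a source to $i$, with capacity $(1+\eta)\pi_i$;
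- from $i$ to $j'$ for $j\in\mathcal N_i$, with unlimited capacity;
- from $j'$ to a sink, with capacity $\pi_j$.

Every $T\subseteq S$ has diameter at most $2p$, so $(1+\eta)\pi(T)\le\pi(T^+)$ by (13). By the max-flow min-cut theorem, some flow saturates the source arcs of all $i\in S$.

Extend this flow to a maximum flow by shortest augmenting paths. This never reduces the flow on a source arc. Sending $\pi_i$ from each $i$ to $i'$ is a feasible flow which saturates all sink arcs, so the maximum flow saturates them too.

Let $F_{ij}$ be the resulting flow from $i$ to $j'$, and define $\tilde y$ by (18). Then $\tilde y$ agrees with $y$ on $S$, and $u_0$ is the unique feasible minimizer of $V_{\tilde y}$.

*Conclusion.* For $\tilde y$, an anytime scheme must return $u_0$, since every other feasible plan costs more. The data within distance $p$ of $l$ are the same for $y$ and $\tilde y$. Hence $u^l_p=u^l_0$ with probability one for $y$ as well. Since $l$ was arbitrary, $u_p=u_0$. ∎

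Define $r_G(\eta):=\min\{r:h(r)\le\eta\}$. Theorems 1 and 2 now give the number of rounds.

**Theorem 3** *For every $G$ and $0<\varepsilon<1$,*

$$\frac12\,r_G\big(12d\sqrt\varepsilon\big)\ \le\ p^*(G,\varepsilon)\ \le\ \Big(r_G\Big(\frac{\sqrt\varepsilon}{2M}\Big)+3\Big)\Big\lceil\log_2\log_4\frac4\varepsilon\Big\rceil. \tag{19}$$

*Suppose in addition that $h(r)\le\Lambda/r$ for all $r\ge1$, with $\Lambda\ge1$. If iteration $j=0,1,\dots$ of Algorithm 1 uses optimal weights for $r=2^j$, then on $\mathcal P(G)$*

$$V_d(u_p)\le\Big(\frac{20M\Lambda}{p}\Big)^2V(u_0)\qquad\text{for all }p\ge1. \tag{20}$$

*Proof:* If (4) is guaranteed, Theorem 2 gives $h(2p)\le12d\sqrt\varepsilon$. This is the lower bound.

For the upper bounds, assume $V(u_0)>0$, since otherwise $u_0$ is optimal. Let $\varepsilon_j$ be the gap after $j$ iterations, divided by $V(u_0)$. Then $\varepsilon_0\le1$. If iteration $j$ uses optimal weights for diameter $r_j$, then (8) and (9) give

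$$\varepsilon_{j+1}\le Mh(r_j)\sqrt{\varepsilon_j}.$$

For the constant choice $r_j=r_G(\sqrt\varepsilon/(2M))$, induction gives $\varepsilon_j\le(\varepsilon/4)^{1-2^{-j}}$. This is at most $\varepsilon$ once $2^j\ge\log_4(4/\varepsilon)$, which proves (19).

For $r_j=2^j$, induction gives $\varepsilon_j\le16M^2\Lambda^24^{-j}$. If exactly $j$ iterations are complete after $p$ rounds, then $p<\sum_{l=0}^j(2^l+3)\le5\cdot2^j$. This proves (20). ∎

**Corollary 1** *For a family of networks with degrees at most $d$, $\sup_Gp^*(G,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $h(r)\to0$ as $r\to\infty$, uniformly over the family.*

This follows directly from (19). The condition on $h$ is Property A. In its usual form, it asks for probability measures $\mu_i$, supported within a uniformly bounded distance of $i$, which are arbitrarily close in $\ell^1$ for neighbors. Weights yield such measures by placing mass $w_S$ at a fixed point of each $S\ni i$. Conversely, the level sets of the functions $i\mapsto\mu_i(j)$ yield weights as in Proposition 2.

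### C. Benefits of Allowing Cost Increases

For comparison, we combine a standard accelerated penalty method (cf. [21]) with the repair map.

**Theorem 4** *On every $G$, there is a scheme whose plans are all feasible and which guarantees (4) on $\mathcal P(G)$ after $\mathcal O(\varepsilon^{-1/2})$ rounds. Its cost need not be monotone.*

*Proof:* For $0<\gamma\le1$, define

$$\Phi(z):=\sum_a\operatorname{dist}(z^a,\mathbf C^a)^2,\qquad W:=V+\frac{b\kappa\Gamma^2}{\gamma}\Phi,\qquad W^*:=\min_{\mathbf U}W.$$

Each clique lies in at most $b$ of the sets $\mathcal N_i$, so $\|\rho(z)-z\|^2\le b\Gamma^2\Phi(z)$. By (3), $\sqrt V$ is $\sqrt\kappa$-Lipschitz. The Cauchy–Schwarz inequality therefore gives, for $z\in\mathbf U$,

$$V(\rho(z))\le\Big(\sqrt{V(z)}+\sqrt{b\kappa\Gamma^2\Phi(z)}\Big)^2\le(1+\gamma)W(z). \tag{21}$$

In particular, $V^*/(1+\gamma)\le W^*\le V^*$.

Each subsystem lies in at most $2^d$ cliques. Thus $W$ is smooth and strongly convex, with condition number at most $\kappa_W:=\kappa+2^db\kappa\Gamma^2/\gamma$. After $n$ steps, the accelerated projected gradient method multiplies $W-W^*$ by at most $2(1-\kappa_W^{-1/2})^n$ [22, Thm. 10.42]. Each step takes one round.

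Write $V_0:=V(u_0)\ge V^*$, and let $v$ be feasible with $V_d(v)\le8\gamma V_0$. Then $W(v)-W^*\le9\gamma V_0$. Starting from $v$, $\mathcal O(\gamma^{-1/2})$ rounds produce $z\in\mathbf U$ with $W(z)\le V^*+\gamma V_0$. One more round gives $\rho(z)$, and (21) yields $V_d(\rho(z))\le4\gamma V_0$.

Start with $v=u_0$ and $\gamma=1/8$. After each stage, replace $v$ by $\rho(z)$ and halve $\gamma$. The plan held at any time is $v$. The stage lengths sum to $\mathcal O(\varepsilon^{-1/2})$. ∎

### D. Discussion

Assumption 2 does not cover general state constraints under coupled dynamics. The following example shows that some restriction is necessary. Its constraints bound the successor states $2u^j-u^i$, and all of them hold with margin at least one at $u=0$.

**Proposition 3** *Take scalar inputs $|u^i|\le2$, the cost (16), the warm start $u_0=\mathbf 1$, and the constraints $2u^j-u^i\le1$ for all ordered pairs of neighbors. Let a scheme be feasible and cost non-increasing for all $y\in[0,1]^{N_s}$. If $2p<\operatorname{diam}G$, it returns $u_p=u_0$ for $y=0$, although $V^*=0$.*

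*Proof:* Feasibility gives $4(u^j-1)\le2(u^i-1)\le u^j-1$ for neighbors $i,j$, so $u\le\mathbf 1$. If $u^j=1$, then $u^i\ge1$ for each neighbor $i$. Hence a feasible plan with one entry equal to $1$ is $u_0$.

Choose $i,j$ at distance greater than $2p$. Let $\tilde y$ equal $1$ within distance $p$ of $j$, and $0$ elsewhere. Subsystem $j$ cannot distinguish $\tilde y$ from $\mathbf 1$, for which $u_0$ is optimal. It keeps its input, so $u_p=u_0$ for $\tilde y$. Subsystem $i$ cannot distinguish $0$ from $\tilde y$. It keeps its input for $y=0$, and then so do all the others. ∎

The warm start in Theorem 2 arises naturally in MPC. By (18) with $F_{ii}=\pi_i$ and all other $F_{ij}=0$, it is optimal for the state $y^i=s_i(2,2)$. The hard problem results from a disturbance of relative size of order $\eta$. In the realization of Appendix A, the gap (15) is also a loss in closed-loop cost which later inputs cannot recover.

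The upper bounds carry over to the nominal closed loop. Suppose the terminal ingredients make the shifted plan feasible and cheaper by at least the stage cost. Summing over time then bounds the closed-loop cost by the value $V(u_p)$ at the first time step.

The lower bound uses a warm start with active constraints and an exact guarantee of non-increase. Theorem 4 shows that the obstruction disappears if a relative increase of order $1/p^2$ is tolerated after $p$ rounds.

## V. EXAMPLES

This section evaluates the bounds analytically. Constants may also depend on the lattice dimension, the excluded minor, or the expansion constant.

*Upper bounds.* Suppose a random partition into clusters of diameter at most $r$ cuts each edge with probability at most $q$. Let $w_S$ be the probability that $S$ is a part. These weights are $r$-admissible, and $h_w\le2dq$.

On a box in $\mathbb Z^D$, randomly shifted cubes of side $\lfloor r/D\rfloor+1$ give $q\le D/r$. Graphs excluding a fixed minor, including planar graphs, have random partitions with $q=\mathcal O(1/r)$ [23], [24]. Every graph has one with $q=\mathcal O(\log N_s/r)$ [25]. So (20) applies with $\Lambda=\mathcal O(1)$ in the first two cases and $\Lambda=\mathcal O(\log N_s)$ in general. Moreover, one iteration with $r=\operatorname{diam}G$ solves the problem exactly.

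*A lower bound for every network.* If $r<\operatorname{diam}G$, take a shortest path with $r+2$ nodes. Every cluster of diameter at most $r$ which contains the first node has a boundary node on this path. Hence $h(r)\ge1/(r+2)$. By Theorem 2, no anytime scheme improves on the order $1/p^2$ while $2p<\operatorname{diam}G$.

*Expanders.* Admissible weights satisfy $\sum_Sw_S|S|=N_s$ and $\sum_Sw_S|\partial S|\le N_sh_w$. Thus

$$h(r)\ge\min\{|\partial S|/|S|:\ \operatorname{diam}S\le r\}. \tag{22}$$

Suppose $|S^+|\ge(1+\chi)|S|$ whenever $|S|\le N_s/2$. Arbitrarily large 3-regular graphs with a fixed $\chi>0$ exist, and their diameter is $\mathcal O(\log N_s)$ [26]. A cluster of diameter $r$ has at most $b^r$ nodes, so $h(r)\ge\chi$ for $r\le\log_b(N_s/2)$. A constant relative gap can therefore persist for order $\log N_s$ rounds.

*Subdivided expanders.* Take such a 3-regular graph on $n$ nodes, and replace each edge by a path of length $m\le n$. Then $N_s\le2n^2$.

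A cluster $S$ of diameter at most $m\log_4(n/2)$ contains $n_S\le n/2$ original nodes. Let $c_S$ count the paths which meet both $S$ and its complement. Then

$$c_S\ge\chi n_S,\qquad|S|\le(m+1)\big(\tfrac32n_S+c_S\big),\qquad|\partial S|\ge c_S/3.$$

By (22), $h(r)=\Omega(1/m)$ up to this diameter. Taking $m$ to be a sufficiently small multiple of $\varepsilon^{-1/2}$ in (19) gives $p^*=\Omega(\varepsilon^{-1/2}\log N_s)$.

TABLE I: Rounds needed for (4) on $\mathcal P(G)$, for small $\varepsilon$ and $N_s$ sufficiently large depending on $\varepsilon$.

| Network (bounded degree) | Anytime schemes | Feasibility only |
|---|---|---|
| Lattice, planar, excluded minor | $\Theta(\varepsilon^{-1/2})$ | $\mathcal O(\varepsilon^{-1/2})$ |
| Expander | $\Theta(\log N_s)$ | $\mathcal O(\varepsilon^{-1/2})$ |
| Subdivided expander, $m$ as above | $\Theta(\varepsilon^{-1/2}\log N_s)$ | $\mathcal O(\varepsilon^{-1/2})$ |
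| Arbitrary | $\mathcal O(\varepsilon^{-1/2}\log N_s)$ | $\mathcal O(\varepsilon^{-1/2})$ |

## VI. CONCLUSIONS AND FUTURE WORKS

For bounded-degree networks, well-conditioned quadratic costs and locally repairable convex constraints, the linear program (12) determines how much progress an anytime scheme can guarantee. A Jacobi iteration with offline clusters and weights attains this threshold up to constants. It reaches the $\mathcal O(1/p^2)$ order of accelerated dual methods on lattices and planar networks. On families without Property A, no anytime scheme has a size-independent rate, although feasible schemes do.

Several questions remain. The factor $\log\log(1/\varepsilon)$ in (19) may be removable, and the dependence on $d$, $\kappa$ and $\Gamma$ has not been optimized. Only rounds were counted, while messages and local problems grow with the clusters and (12) can have exponentially many variables. The best rate for warm starts with a prescribed constraint margin is also not determined here.

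## APPENDIX

### A. Realization as an MPC Problem

Give subsystem $i$ the state $(\xi^i,\theta^i)$ and the decoupled dynamics

$$\xi^i_{k+1}=0,\qquad\theta^i_{k+1}=\xi^i_k-u^i_k.$$

Use the stage cost $\frac12(\|\theta\|^2+\|u\|^2)$ and the terminal cost $\frac12\|\theta\|^2$. For $\xi_k=2y$, $\theta_k=0$ and horizon $N$, the predicted cost is

$$\|u_k-y\|^2+\|y\|^2+\sum_{l=1}^{N-1}\|u_{k+l}\|^2.$$

For $N=1$, this is (16). For $N>1$, impose (17) at every step and extend the warm start by zeros. Repairing each step separately gives Assumption 2 with $\Gamma=\sqrt{2d}$, and the rest of the proof of Theorem 2 is unchanged. The infinite-horizon cost is at least $V_y(u_k)$, with equality if all later inputs vanish.
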